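# Skorokhod-Close Linear Systems Need Not Be Close up to a Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformance under the Skorokhod metric allows a fresh retiming of the outputs for every input. We ask whether this freedom matters for stable linear time-invariant systems with one input and one output, driven by inputs of amplitude at most 1. For such systems, the best retiming that ignores the input is a constant delay. We prove a *separation theorem*: for every $\eta>0$, there are two finite-dimensional systems of peak gain 1 whose outputs, on every input, match to within $\eta$ in both time and value, although every input-independent retiming leaves a worst-case mismatch of at least $2-\eta$. The largest possible mismatch is 2. We also prove two *rigidity theorems*. For systems of order at most $d$ and gain at most 1, a worst-case Skorokhod mismatch of at most $\varepsilon\le1$ yields a single delay with mismatch $O(\sqrt{d\varepsilon\log(3d/\varepsilon)})$, wherever the stable poles lie. When a fixed system is perturbed in a fixed direction, under a fixed timing tolerance, input-dependent retimings gain nothing over a delay to first order.

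## 1 Introduction

Two models of one device seldom produce the same values at the same instants. Deshmukh, Majumdar and Prabhu [2] therefore compare outputs in the Skorokhod metric, which charges both for distorting the timeline and for the value mismatch that remains. They define the distance between two systems as the worst case of this metric over a set of inputs, and show that nearby traces satisfy nearby temporal logic formulae. A main reason for their choice is that the metric permits variable time shifts, where simpler comparisons use a constant shift [3].

In this definition the input is chosen first and the retiming second. We ask whether the order matters: *if two systems conform on every input, does one retiming explain their conformance on all inputs?*

One would not expect so for a system whose delay depends on its data. The question is most pointed for linear time-invariant (LTI) systems, which have no jitter, no switching and no clock. Here the best input-independent retiming is a constant delay, and its mismatch is an $L^1$ distance between impulse responses. A positive answer would replace the search over inputs and retimings by a minimization in one variable. We answer the question for stable scalar LTI systems and inputs bounded by 1.

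**Separation.** In general the answer is negative by the widest possible margin. Two finite-dimensional systems of gain 1 can be arbitrarily close in the Skorokhod sense on all inputs, while their impulse responses are almost disjointly supported under every relative delay (Theorem 1). Constant delays fail for these systems even when the delay may depend on the input.

**Rigidity.** Such examples need many states. For bounded order and gain, Skorokhod closeness forces closeness up to one delay, with a bound independent of the poles and of the timing tolerance (Theorem 2). Moreover, for a fixed timing tolerance, the two mismatches between impulse responses $g\neq0$ and $g+\varepsilon k$ differ by $o(\varepsilon)$ (Theorem 3). This needs no smoothness or finite order.

The proofs are in the Appendix.

**Related Work.** The algorithm of [8] computes the distance between two given polygonal traces, and the tool of [2] bounds the distance between systems from below by searching over inputs. Majumdar and Prabhu [9] bound distances between sets of traces from above by using one reparameterization for all traces. They compare arbitrary pairs of traces, whereas we compare responses to a common input. The $(\tau,\varepsilon)$-closeness of [1] drops the requirement that the matching preserve order. Theorems 1 and 2 hold for that notion as well.

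The closest earlier result that we know is due to Driemel and Krivošija [4]. They construct polygonal curves whose Fréchet distance shrinks under projection to a line by a factor linear in the number of vertices. A linear system is a curve of functionals, and each input projects this curve to a line, so their examples can be read as time-varying systems. Time invariance forces both curves to be orbits of the translation group. Their construction does not address this case, and we know of no earlier comparison of the two orders of quantifiers for it.

Several of our tools are classical: Følner boxes, the Gaussian embedding of $\ell^2$ in $L^1$, the multiplicativity of Hellinger affinity [7], and Takenaka–Malmquist bases [6]. Lemma 4 adapts the convexity argument behind Pinsker's inequality. Theorem 3 uses the invariance of local extreme values under reparameterization, an idea familiar from persistent homology (see [5]).

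## 2 Preliminaries

**Traces and Retimings.** An *input* is a measurable function $u:\mathbb R\to[-1,1]$. A *retiming* is an increasing continuous bijection $r:\mathbb R\to\mathbb R$. Let $\mathcal R_\tau$ be the set of retimings with $\sup_t|r(t)-t|\le\tau$. For bounded continuous traces $y,z$, put
$$\mathcal D_\tau(y,z)=\inf_{r\in\mathcal R_\tau}\|y-z\circ r\|_\infty .$$
This is the value mismatch under timing tolerance $\tau$. The Skorokhod distance is $\inf_\tau\max(\tau,\mathcal D_\tau(y,z))$. We write $(T_sy)(t)=y(t+s)$.

**Systems.** A *system* is given by an impulse response $g\in L^1(\mathbb R)$ that vanishes for $t<0$. It maps $u$ to the continuous trace $g*u$. Its (peak) *gain* is $\|g\|_1=\sup_u|(g*u)(0)|$. It has *order at most $d$* if $g(t)=ce^{tA}b$ for $t\ge0$, where $A$ is a real $d\times d$ matrix whose eigenvalues have negative real parts.

**Definition 1 (Conformance).** For systems $g,h$ and $\tau\ge0$, let
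$$S_\tau(g,h)=\sup_u\inf_{r\in\mathcal R_\tau}\|g*u-(h*u)\circ r\|_\infty,$$
$$P_\tau(g,h)=\inf_{r\in\mathcal R_\tau}\sup_u\|g*u-(h*u)\circ r\|_\infty .\qquad\square$$

Thus $S_\tau$ is the worst-case Skorokhod mismatch, and $P_\tau$ is the mismatch when the retiming is fixed before the input.

**Proposition 1.** Let $f,g,h$ be systems.

1. $P_\tau(g,h)=\min_{|s|\le\tau}\|g-T_sh\|_1$, and $S_\tau(g,h)\le P_\tau(g,h)\le\|g\|_1+\|h\|_1$.
2. $S_\tau$ and $P_\tau$ are symmetric, and are 1-Lipschitz in each argument for the $L^1$ norm.
3. $S_{\tau+\tau'}(f,h)\le S_\tau(f,g)+S_{\tau'}(g,h)$.
4. $S_\tau(\mu*g,\mu*h)\le S_\tau(g,h)$ for every signed measure $\mu$ on $[0,\infty)$ of total variation at most 1. $\square$

**Finite Horizons.** The traces of [2] live on bounded intervals. A retiming of $[0,H]$ onto itself fixes both endpoints, so the Skorokhod distance is at least the value mismatch at $0$ and at $H$. Hence, for causal systems and an input set closed under prefixes, the worst-case Skorokhod distance equals the worst-case pointwise distance. This effect comes from stopping the observation in the middle of a response. We avoid it by working on $\mathbb R$. Theorem 1 also covers finite tests in which the systems are given time to settle.

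## 3 Separation of Retimings from Delays

**Theorem 1 (Separation).** For every $\eta\in(0,1)$ there are systems $g,h$ of finite order and gain 1 with the following properties.

1. $S_\eta(g,h)<\eta$.
2. There is one input $u$ with $\|g*u-T_s(h*u)\|_\infty\ge2-\eta$ for all $s\in\mathbb R$. In particular, $P_\tau(g,h)\ge2-\eta$ for every $\tau$.
3. For every $H>0$ and every input vanishing outside $[0,H]$, the two outputs on $[0,H+1]$ have Skorokhod distance less than $\eta$, with retimings of $[0,H+1]$ onto itself as in [2]. $\square$

The construction has three stages. Throughout, $n\ge2$ is an integer that will be taken large.

### 3.1 Inputs of Bounded Energy

We start in discrete time, with $C$ input channels. A *filter* is a finitely supported map $f:\mathbb Z\to\mathbb R^C$. It acts on $v\in\ell^2(\mathbb Z;\mathbb R^C)$ by $(f*v)(t)=\sum_p\langle f(p),v(t-p)\rangle$.

**Lemma 1.** For all integers $n\ge2$ and $M\ge1$ there are integers $C,Q\ge1$ and filters $f,\tilde f$ of $\ell^2$ norm 1 such that:

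1. $0\le\langle f,T_s\tilde f\rangle\le1-1/n$ for all $s\in\mathbb Z$;
2. for any $v_1,\dots,v_M$ of $\ell^2$ norm at most 1, some integer $s$ with $|s|\le Q$ satisfies $\|(f-T_s\tilde f)*v_m\|_\infty\le4/n$ for all $m$. $\square$

**Example 1 (Aligning all channels but one).** In the plane $z_1+z_2+z_3=1$, the lines $z_j=0$ form a triangle. Any two of them meet, but no point lies on all three. We encode lattice points as delays, and arrange that channel $j$ of $\tilde f$ can align with channel $j$ of $f$ only on the $j$-th line. A delay can then align any two channels, and must give up the third. The lemma uses $n$ hyperplanes in place of three lines. Every delay gives up a fraction $1/n$ of the channels, but for a given input we can give up channels that carry little of its energy. $\square$

### 3.2 Inputs of Bounded Amplitude

Define the *affinity* of two systems by
$$\operatorname{aff}(g,h)=\sup_s\int\sqrt{|g\cdot T_sh|}.$$
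For sequences we use a sum and integer $s$. Since $|x-y|\ge|x|+|y|-2\sqrt{|xy|}$, systems of gain 1 satisfy
$$\|g-T_sh\|_1\ge2-2\operatorname{aff}(g,h)\quad\text{for all }s.\tag{1}$$

We pass from $\ell^2$ to $\ell^1$ through Gaussian variables. Put $\kappa=\sqrt{\pi/2}$. For a jointly Gaussian pair $Z,\tilde Z$ of standard variables with correlation $\rho$, let
$$A(\rho)=\kappa\,\mathbb E\sqrt{|Z\tilde Z|},\qquad\beta_n=\min_{0\le\rho\le1-1/n}\big(1-A(\rho)\big).$$

**Lemma 2.** We have $0<\beta_n\le1$, and $n\beta_n\to\infty$ as $n\to\infty$. $\square$

A finitely supported sequence $a$ acts on a continuous-time trace by $(a*v)(t)=\sum_ja(j)v(t-j)$.

**Lemma 3 (One Stage).** For all $n\ge2$ and $\lambda>0$ there are $Q<\infty$ and finitely supported sequences $a,b:\mathbb Z_{\ge0}\to\mathbb R$ of $\ell^1$ norm 1 such that:

1. $\operatorname{aff}(a,b)\le1-\beta_n/2$;
2. $\mathcal D_Q(a*v,b*v)\le8/n$ for every $\lambda$-Lipschitz input $v$. $\square$

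On each long time window, $a$ and $b$ respond to an input of bounded amplitude almost as $f$ and $\tilde f$ respond to an input of bounded energy. Lemma 1 supplies a delay for that window. Bounded energy also forces long stretches on which both outputs are small, and the retiming changes from one delay to the next inside these stretches.

### 3.3 Series Composition

We connect $m$ stages in series, each on a much slower time scale than the one before. Skorokhod mismatches add, giving at most $8m/n$. Affinities multiply, giving at most $e^{-m\beta_n/2}$. By Lemma 2, we can choose $n$ and $m$ with $1/\beta_n\ll m\ll n$. Both quantities are then small, and (1) gives the separation.

## 4 Rigidity of Conformance

### 4.1 Systems of Bounded Order

The impulse responses of Section 3 spread their mass over many orders of magnitude. The next lemma shows that this is unavoidable.

**Definition 2 (Concentration).** Let $R\ge1$. A system $g$ is *$(d,R,\delta)$-concentrated* if there are $a_1,\dots,a_d>0$ such that the set $\Lambda=\bigcup_i[a_i/R,\,a_iR]$ satisfies $\int_{\{|g|\notin\Lambda\}}|g|\le\delta$. $\square$

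**Lemma 4.** Let $g,h$ be $(d,R,\delta)$-concentrated systems of gain at most 1. If $S_\tau(g,h)\le\varepsilon$, then
$$P_\tau(g,h)\le8\sqrt{2d\varepsilon\ln(2R^2)}+4\delta.\qquad\square$$

**Lemma 5.** A system of order at most $d$ and gain at most 1 is $(d,R,14d^3/\sqrt R)$-concentrated for every $R\ge81d^4$. $\square$

**Theorem 2 (Rigidity for Bounded Order).** Let $g,h$ have order at most $d$ and gain at most 1. Let $\tau\ge0$ and $0<\varepsilon\le1$. If $S_\tau(g,h)\le\varepsilon$, then
$$P_\tau(g,h)\le44\sqrt{d\,\varepsilon\,\ln(3d/\varepsilon)}.\qquad\square$$

The bound covers arbitrarily stiff and arbitrarily lightly damped systems. It implies that at least one of the systems in Theorem 1 must have order $\Omega(1/(\eta\log(1/\eta)))$ as $\eta\to0$.

### 4.2 Small Perturbations

**Theorem 3 (First-Order Rigidity).** Fix systems $g\ne0$ and $k$, and fix $\tau>0$. The following limits exist and are equal:
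$$\lim_{\varepsilon\downarrow0}\frac{S_\tau(g,g+\varepsilon k)}{\varepsilon}=\lim_{\varepsilon\downarrow0}\frac{P_\tau(g,g+\varepsilon k)}{\varepsilon}.$$
If $g$ is absolutely continuous on $\mathbb R$ with $g'\in L^1$, their common value is $\min_{\sigma\in\mathbb R}\|k-\sigma g'\|_1$. $\square$

By Proposition 1(2), the theorem also applies to any family of the form $g+\varepsilon k+o(\varepsilon)$ in $L^1$.

**Example 2 (A mistuned time constant).** Let $g(t)=te^{-t}$ for $t\geq0$, a critically damped system. Speeding it up by a factor $1+\varepsilon$ gives $(1+\varepsilon)^2te^{-(1+\varepsilon)t}$, so $k(t)=(2t-t^2)e^{-t}$. To first order, the worst pointwise mismatch is $\|k\|_1\varepsilon=8e^{-2}\varepsilon\approx1.08\,\varepsilon$. The norm $\|k-\sigma g'\|_1$ is the total variation of $(t^2-\sigma t)e^{-t}$ on $[0,\infty)$. Numerically its minimum is about $0.92$, at $\sigma\approx0.70$. So for any fixed positive timing tolerance, the worst Skorokhod mismatch is asymptotically about $0.92\,\varepsilon$, and a single shift of about $0.70\,\varepsilon$ achieves it. $\square$

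## 5 Conclusion

For stable scalar LTI systems, Skorokhod conformance over bounded inputs is strictly more permissive than conformance up to a delay, and the gap can be nearly as large as the gains allow. This extreme gap needs high order, and the two notions agree to first order along any fixed perturbation. Our separating systems are very large, and we do not claim that the bound of Theorem 2 is sharp. It remains open whether $P_\tau\le C_d\,S_\tau$ holds for systems of order at most $d$, with a constant depending only on $d$.

## References

1. H. Abbas, B. Hoxha, G. Fainekos, J. V. Deshmukh, J. Kapinski, K. Ueda. Conformance testing as falsification for cyber-physical systems. arXiv:1401.5200, 2014.
2. J. V. Deshmukh, R. Majumdar, V. S. Prabhu. Quantifying conformance using the Skorokhod metric. arXiv:1505.05832, 2015.
3. A. Donzé, O. Maler. Robust satisfaction of temporal logic over real-valued signals. FORMATS, LNCS 6246, 92–106, 2010.
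4. A. Driemel, A. Krivošija. Probabilistic embeddings of the Fréchet distance. arXiv:1808.01983, 2018.
5. P. Frosini, C. Landi. Uniqueness of models in persistent homology: the case of curves. arXiv:1012.5783, 2010.
6. P. S. C. Heuberger, P. M. J. Van den Hof, B. Wahlberg (eds.). *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer, 2005.
7. S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics* 49, 214–224, 1948.
8. R. Majumdar, V. S. Prabhu. Computing the Skorokhod distance between polygonal traces. arXiv:1410.6075, 2014.
9. R. Majumdar, V. S. Prabhu. Computing distances between reach flowpipes. arXiv:1602.03266, 2016.

## Appendix

### A. Separation Proofs

**Proof of Proposition 1.** For fixed $r$ and $t$,
$$\sup_u|(g*u)(t)-(h*u)(r(t))|=\|g-T_{r(t)-t}h\|_1 .$$
Constant shifts are retimings, and $s\mapsto T_sh$ is continuous in $L^1$. This gives the formula in part 1, and the inequalities are immediate. Parts 2 and 3 hold because $\mathcal R_\tau$ is closed under inversion, $\mathcal R_{\tau'}\circ\mathcal R_\tau\subseteq\mathcal R_{\tau+\tau'}$, and $\|g*u\|_\infty\le\|g\|_1$. Part 4 holds because $\mu*u$ is again an input. $\square$

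**Proof of Lemma 1.** Put $N=M+1$ and let $e_{ij}$ be the standard basis of $\mathbb Z^{N\times n}$. There is one channel for each pair $(i,j)$, so $C=Nn$. Define
$$G_{ij}=\Big\{z:\ z_{ij}=0,\ \sum_lz_{il}=0\Big\},\qquad p_{ij}=e_{i,j+1},$$
with the second index taken modulo $n$. The coset $p_{ij}+G_{ij}$ consists of the $z$ with $z_{ij}=0$ and $\sum_lz_{il}=1$. For fixed $i$, these $n$ cosets have no common point. For $J\in\{1,\dots,n\}^N$, the point $z_J=\sum_ie_{i,J(i)}$ lies in $p_{ij}+G_{ij}$ whenever $j\ne J(i)$.

Each $G_{ij}$ is free abelian of finite rank. A large enough box $F_{ij}\subseteq G_{ij}$ therefore satisfies
$$|F_{ij}\,\triangle\,(F_{ij}+p_{ij}-z_J)|\le|F_{ij}|/n^2\quad\text{whenever }J(i)\ne j.\tag{2}$$
Choose a homomorphism $\pi:\mathbb Z^{N\times n}\to\mathbb Z$ that is injective on the union of all the finite sets $F_{ij}$ and $p_{ij}+F_{ij}-F_{ij}$. Sending the basis to successive powers of a large integer does this. Define the channels of the two filters by
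$$f_{ij}=\frac{\mathbf 1_{\pi(F_{ij})}}{\sqrt{C|F_{ij}|}},\qquad\tilde f_{ij}=\frac{\mathbf 1_{\pi(F_{ij}+p_{ij})}}{\sqrt{C|F_{ij}|}}.$$
Each channel is nonnegative and has squared norm $1/C$.

*Part 1.* If $\langle f_{ij},T_s\tilde f_{ij}\rangle\ne0$, then $s=\pi(z)$ for some $z\in p_{ij}+F_{ij}-F_{ij}\subseteq p_{ij}+G_{ij}$. By injectivity, $z$ is the same for all such channels. So at most $n-1$ channels contribute for each $i$, and each contributes at most $1/C$.

*Part 2.* Let $Q=1+\max_J|\pi(z_J)|$ and take $s=\pi(z_J)$. By (2), the channels of $f-T_s\tilde f$ with $j\ne J(i)$ have joint norm at most $1/n$. Each remaining channel has norm at most $\sqrt{2/C}$. For $\|v\|_2\le1$, the Cauchy–Schwarz inequality gives
$$\|(f-T_s\tilde f)*v\|_\infty\le\frac1n+\sqrt2\,Y,\qquad Y=\frac1{\sqrt C}\sum_i\|v_{i,J(i)}\|_2 .$$
Choose $J$ uniformly at random. The summands of $Y$ are independent, so
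$$\mathbb EY=\frac1{n\sqrt C}\sum_{i,j}\|v_{ij}\|_2\le\frac1n,\qquad\operatorname{Var}Y\le\frac1{nC}\sum_{i,j}\|v_{ij}\|_2^2\le\frac1{n^2N}.$$
By Chebyshev's inequality, $Y>2/n$ has probability at most $1/N$. Since $M<N$, some $J$ has $Y\le2/n$ for all $M$ inputs. Finally, $1+2\sqrt2<4$. $\square$

**Proof of Lemma 2.** Since $\kappa\,\mathbb E|Z|=1$,
$$1-A(\rho)=\frac\kappa2\,\mathbb E\Big(\sqrt{|Z|}-\sqrt{|\tilde Z|}\Big)^2 .$$
This is continuous in $\rho$, at most 1, and positive on $[0,1)$. Hence $0<\beta_n\le1$.

Write $\tilde Z=\rho Z+\sqrt{1-\rho^2}\,Y$, with $Y$ standard Gaussian and independent of $Z$. As $\rho\uparrow1$, almost surely
$$\frac{\big(\sqrt{|Z|}-\sqrt{|\tilde Z|}\big)^2}{1-\rho^2}\longrightarrow\frac{Y^2}{4|Z|}.$$
The limit has infinite expectation, so Fatou's lemma gives $(1-A(\rho))/(1-\rho)\to\infty$. Given $K$, choose $\rho_0<1$ with $1-A(\rho)\ge K(1-\rho)$ on $[\rho_0,1)$. Then $\beta_n\ge\min\{K/n,\ \min_{[0,\rho_0]}(1-A)\}$, and so $\liminf n\beta_n\ge K$. $\square$

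**Proof of Lemma 3.** Put $M=\lceil n\lambda\rceil$ and take $f,\tilde f,C,Q$ from Lemma 1. Let $K$ be the larger of $\sum_p\|f(p)\|_2$ and $\sum_p\|\tilde f(p)\|_2$. By Young's inequality, both filters have norm at most $K$ as operators from $\ell^2$ to $\ell^2$. Set
$$B=\lceil2Mn^2K^2\rceil,\qquad W=(B+1)(6Q+1),\qquad L=8nW .$$

*Step 1: the sequences.* Let $(\gamma_j)_{j\in\mathbb Z}$ be independent standard Gaussian vectors in $\mathbb R^C$. For $0\le j<L$, put
$$X_j=\kappa\,(f*\gamma)(j),\qquad\tilde X_j=\kappa\,(\tilde f*\gamma)(j).$$
Then $\mathbb E|X_j|=\mathbb E|\tilde X_j|=1$. The correlation of $X_j$ and $\tilde X_{j'}$ is $\langle f,T_{j'-j}\tilde f\rangle\in[0,1-1/n]$, so $\mathbb E\sqrt{|X_j\tilde X_{j'}|}\le1-\beta_n$.

Take a refining sequence of finite partitions that generates the $\sigma$-algebra of these $2L$ variables, starting with the partition by their signs. The conditional expectations of the variables converge in $L^1$. The square roots of their absolute values then converge in $L^2$, because $(\sqrt{|x|}-\sqrt{|y|})^2\le|x-y|$. We can therefore fix a partition $\mathcal A=\{\Omega_1,\dots,\Omega_R\}$ in the sequence with
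$$\mathbb E\sqrt{\big|\mathbb E[X_j\mid\mathcal A]\;\mathbb E[\tilde X_{j'}\mid\mathcal A]\big|}\le1-\beta_n/2\quad\text{for all }j,j'.\tag{3}$$
Put $o_\nu=2L\cdot2^\nu$. For $1\le\nu\le R$ and $0\le j<L$, define
$$a(o_\nu+j)=\frac1L\,\mathbb E[X_j\mathbf 1_{\Omega_\nu}],\qquad b(o_\nu+j)=\frac1L\,\mathbb E[\tilde X_j\mathbf 1_{\Omega_\nu}],$$
and let all other entries be zero. Each variable has constant sign on each cell. Hence $\|a\|_1=\|b\|_1=1$, and each block (the entries with one value of $\nu$) has $\ell^1$ norm at most $1/2$.

*Step 2: the affinity.* Fix $s\in\mathbb Z$. A nonzero term of $\sum_t\sqrt{|a(t)b(t+s)|}$ requires
$$s=2L(2^{\nu'}-2^\nu)+(j'-j),\qquad|j'-j|<L .$$
Thus $s$ determines $2^{\nu'}-2^\nu$. If this number is nonzero, it determines both $\nu$ and $\nu'$, and the sum is at most $1/2\le1-\beta_n/2$ by Cauchy–Schwarz. If it is zero, the sum is $1/L$ times a sum of at most $L$ of the expectations in (3). This proves part 1.

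*Step 3: bounded amplitude acts locally as bounded energy.* Let $w:\mathbb Z\to[-1,1]$. For $l,q\in\mathbb Z$, define
$$\omega_l=\sum_\nu w(l-o_\nu)\mathbf 1_{\Omega_\nu},\qquad v_l(q)=\kappa\,\mathbb E[\gamma_{q-l}\,\omega_l].$$
We have $|\omega_l|\le1$. The inner product of $v_l$ with a finitely supported unit vector has the form $\kappa\,\mathbb E[Z\omega_l]$ with $Z$ standard Gaussian, and is therefore at most 1. So $\|v_l\|_2\le1$. Put
$$V_t=\frac1L\sum_{l=t-L+1}^tv_l .$$
Then $\|V_t\|_2\le1$ and $\|V_t-V_{t_0}\|_2\le2|t-t_0|/L$. Expanding the definitions gives
$$(a*w)(t)=\frac1L\sum_{l=t-L+1}^t\mathbb E[X_{t-l}\,\omega_l]=(f*V_t)(t),$$
and likewise $(b*w)(t)=(\tilde f*V_t)(t)$ with the same $V_t$. Both filters have $\ell^2$ norm 1, so for integers with $|t-t_0|\le4W$,
$$|(a*w)(t)-(f*V_{t_0})(t)|\le\frac1n,\qquad|(b*w)(t)-(\tilde f*V_{t_0})(t)|\le\frac1n.\tag{4}$$

*Step 4: quiet stretches.* Let $v$ be a $\lambda$-Lipschitz input. The traces $y=a*v$ and $z=b*v$ are also $\lambda$-Lipschitz. For $0\le m<M$, put $w_m(t)=v(t+m/M)$. For integer $t$ we then have $y(t+m/M)=(a*w_m)(t)$ and $z(t+m/M)=(b*w_m)(t)$.

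Call an integer $t$ *loud* if one of these $2M$ numbers exceeds $2/n$ in absolute value. A sequence of $\ell^2$ norm at most $K$ exceeds $1/n$ in absolute value at no more than $n^2K^2$ places. By (4) with $t_0=iW$, each window $[iW,(i+1)W)$, $i\in\mathbb Z$, contains at most $B$ loud integers. Split the window into $B+1$ runs of $6Q+1$ integers. One run has no loud integer; let $c_i$ be its centre. Then $6Q<c_{i+1}-c_i<2W$.

Rounding a real time down to a multiple of $1/M$ changes $y$ and $z$ by at most $\lambda/M\le1/n$. Hence
$$|y(t)|,\ |z(t)|\le3/n\quad\text{for real }t\in[c_i-3Q,\,c_i+3Q].\tag{5}$$

*Step 5: the retiming.* Apply Lemma 1(2) to the $M$ vectors $V_{c_i}$ obtained from $w_0,\dots,w_{M-1}$, and let $s_i$ be the resulting shift. By (4),
$$|(a*w_m)(t)-(b*w_m)(t+s_i)|\le6/n$$
for all $m$ and all integers $t\in[c_i,c_{i+1}]$. Rounding as before gives
$$|y(t)-z(t+s_i)|\le8/n\quad\text{for real }t\in[c_i,c_{i+1}].\tag{6}$$
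Set $r(t)=t+s_i$ on $[c_i+2Q,\,c_{i+1}-2Q]$, and interpolate linearly on the gaps $[c_i-2Q,\,c_i+2Q]$. Each gap is mapped increasingly onto an interval of length $4Q+s_i-s_{i-1}\ge2Q$ inside $[c_i-3Q,\,c_i+3Q]$. So $r\in\mathcal R_Q$. The mismatch is at most $6/n$ on the gaps by (5), and at most $8/n$ elsewhere by (6). $\square$

**Proof of Theorem 1.** *Step 1: composition.* Fix $n$. We construct compactly supported $C^1$ systems $g_i,h_i$ of gain 1, and finite tolerances $\tau_i$, with
$$S_{\tau_i}(g_i,h_i)\le8i/n,\qquad\operatorname{aff}(g_i,h_i)\le(1-\beta_n/2)^i.\tag{7}$$
Let $g_0=h_0$ be any compactly supported $C^1$ system of gain 1, and let $\tau_0=0$.

Suppose $g_i,h_i$ are supported in $[0,\ell]$. Put $\Delta=3\ell$, and take $a,b,Q$ from Lemma 3 with $\lambda=\Delta\|g_i'\|_1$. With $\delta_x$ the unit mass at $x$, define
$$\mu_a=\sum_ja(j)\delta_{j\Delta},\quad\mu_b=\sum_jb(j)\delta_{j\Delta},\quad g_{i+1}=\mu_a*g_i,\quad h_{i+1}=\mu_b*h_i .$$
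The translates in each sum have disjoint supports. So both gains are 1, and
$$\int\sqrt{|g_{i+1}\,T_sh_{i+1}|}=\sum_{j,j'}\sqrt{|a(j)b(j')|}\int\sqrt{|g_i\,T_{s+(j-j')\Delta}h_i|}.$$
The inner integral vanishes unless $|s+(j-j')\Delta|\le\ell$, which allows at most one value of $j'-j$. Hence $\operatorname{aff}(g_{i+1},h_{i+1})\le\operatorname{aff}(a,b)\operatorname{aff}(g_i,h_i)$.

For any input $u$, the trace $v(t)=(g_i*u)(\Delta t)$ is a $\lambda$-Lipschitz input. Lemma 3(2) therefore gives
$$S_{\Delta Q}(\mu_a*g_i,\ \mu_b*g_i)\le8/n .$$
Proposition 1(4) gives $S_{\tau_i}(\mu_b*g_i,\mu_b*h_i)\le8i/n$. By Proposition 1(3), (7) holds for $i+1$ with $\tau_{i+1}=\tau_i+\Delta Q$.

*Step 2: parameters.* Put $\zeta=\eta/7$ and $m=\lfloor\zeta n/8\rfloor$. By Lemma 2, $m\beta_n\to\infty$ as $n\to\infty$. Fix $n$ with $(1-\beta_n/2)^m\le\zeta/2$.

Replacing both systems by $c\,g_m(ct)$ and $c\,h_m(ct)$ divides the timing tolerance by $c$ and preserves gains, value mismatch and affinity. Take $c$ large, and then delay both systems by $1/3$. By (1) and (7), we obtain systems $g^\circ,h^\circ$ of gain 1, supported in $[1/3,2/3]$, with
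$$S_\zeta(g^\circ,h^\circ)\le\zeta,\qquad\|g^\circ-T_sh^\circ\|_1\ge2-\zeta\quad\text{for all }s .$$

*Step 3: finite order.* The span of $e^{-t},e^{-2t},\dots$ is dense in $L^1(0,\infty)$. Indeed, the substitution $x=e^{-t}$ reduces this to the density of polynomials in $L^1(0,1)$. Approximating and normalizing, we get finite-order systems $g,h$ of gain 1 within $L^1$ distance $\zeta$ of $g^\circ,h^\circ$. This changes every value mismatch by at most $2\zeta$. In particular $S_\eta(g,h)\le3\zeta$, which proves part 1.

*Step 4: one input for all delays.* Enumerate the rationals as $s_1,s_2,\dots$ and put $q_j=g^\circ-T_{s_j}h^\circ$. Choose times $t_j$ so that the compact sets $t_j-\operatorname{supp}q_j$ are disjoint. Let $u(t_j-x)=\operatorname{sign}q_j(x)$ for $x\in\operatorname{supp}q_j$, and let $u=0$ elsewhere. Then $(q_j*u)(t_j)=\|q_j\|_1\ge2-\zeta$. By continuity in $s$, we have $\|(g^\circ-T_sh^\circ)*u\|_\infty\ge2-\zeta$ for all real $s$. For $g,h$ the bound is $2-3\zeta$, which proves part 2.

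*Step 5: finite tests.* If $u$ vanishes outside $[0,H]$, then $g^\circ*u$ and $h^\circ*u$ vanish outside $[1/3,H+2/3]$. Choose $r\in\mathcal R_\zeta$ matching them to within $2\zeta$. On $[0,1/6]$ and $[H+5/6,H+1]$, replace $r$ by the affine maps that fix the outer endpoints and agree with $r$ at the inner ones. Since $\zeta<1/6$, the new pieces are increasing, move times by at most $\zeta$, and match zero values to zero values. For $g,h$ this retiming has mismatch at most $4\zeta<\eta$, which proves part 3. $\square$

### B. Rigidity Proofs

**Proof of Lemma 4.** Let $a_1,\dots,a_{2d}$ be the numbers from Definition 2 for $g$ and $h$ together. Put
$$\Lambda=\bigcup_i[a_i/R,\,a_iR],\qquad\Lambda'=\bigcup_i[a_i/(2R),\,a_iR],\qquad\Gamma=2d\ln(2R^2).$$
Let $\Phi$ be the even convex function with $\Phi(0)=\Phi'(0)=0$ obtained by integrating $\Phi''(x)=\mathbf 1_{\Lambda'}(|x|)/|x|$ twice. Then $|\Phi'|\le\Gamma$, so $\Phi(g)$ and $\Phi(h)$ are integrable. By symmetry, assume that $\int\Phi(h)\le\int\Phi(g)$.

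Apply the input $u(t)=\Phi'(g(-t))/\Gamma$. By continuity and compactness, some $s\in[-\tau,\tau]$ satisfies $|(g*u)(0)-(h*u)(s)|\le\varepsilon$. This is our only use of conformance, and it does not need order preservation. It gives $\int\Phi'(g)(g-T_sh)\le\Gamma\varepsilon$. Writing $E(x,y)=\Phi(y)-\Phi(x)-\Phi'(x)(y-x)\ge0$, we obtain
$$\int E(g,T_sh)\le\Gamma\varepsilon.\tag{8}$$

By Taylor's formula, $E(x,y)$ is the integral of $|y-z|\Phi''(z)$ over the segment between $x$ and $y$. Suppose that $w=\max(|x|,|y|)$ lies in $\Lambda$. Then $\Phi''(z)\ge1/w$ whenever $w/2\le|z|\le w$. The segment contains an interval of such $z$ of length $\min(|x-y|,w/2)\ge|x-y|/4$. Therefore
$$E(x,y)\ge\frac{(x-y)^2}{32\,w}.\tag{9}$$

Now let $w(t)=\max(|g(t)|,|T_sh(t)|)$, so that $\int w\le2$. By Cauchy–Schwarz, (8) and (9),
$$\int_{\{w\in\Lambda\}}|g-T_sh|\le\sqrt{32\,\Gamma\varepsilon\cdot2}=8\sqrt{\Gamma\varepsilon}.$$
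On the complement we use $|g-T_sh|\le2w$ and $\int_{\{w\notin\Lambda\}}w\le2\delta$. Adding the two parts proves the lemma. $\square$

**Proof of Lemma 5.** The Laplace transform of $g$ is strictly proper with denominator $\prod_{i\le d}(z+p_i)$. Put $a_i=\operatorname{Re}p_i$, and order the poles so that $a_1\ge\dots\ge a_d>0$. Define
$$B_i(z)=\prod_{j\le i}\frac{z-\bar p_j}{z+p_j},\qquad\hat\varphi_i(z)=\frac{\sqrt{2a_i}}{z+p_i}\,B_{i-1}(z).$$
The inverse transforms $\varphi_1,\dots,\varphi_d$ form the Takenaka–Malmquist system [6]. They are orthonormal in $L^2(0,\infty)$, and they span the functions with a strictly proper transform having this denominator. So $g=\sum_ic_i\varphi_i$ with $c_i=\int g\bar\varphi_i$.

Put $\theta_i=a_i/(2d)$. On the line $\operatorname{Re}z=-\theta_i$, each factor of $B_{i-1}$ has modulus at most
$$\frac{a_j+\theta_i}{a_j-\theta_i}\le\frac{2d+1}{2d-1}.$$
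Hence $|B_{i-1}|\le e$ on that line. Plancherel's theorem and then Cauchy–Schwarz give
$$\|e^{\theta_it}\varphi_i\|_2^2\le\frac{e^2a_i}{a_i-\theta_i}\le16,\qquad\|\varphi_i\|_1\le4\sqrt{d/a_i}.$$
Since $B_j=B_{j-1}-\sqrt{2a_j}\,\hat\varphi_j$, the function $B_{i-1}$ is the transform of a measure of total variation at most $1+4\sqrt{2d}\,(d-1)\le6d^{3/2}$. Therefore
$$|c_i|\le\|\varphi_i\|_\infty\le9d^{3/2}\sqrt{a_i}.$$
The functions $\psi_i=|c_i\varphi_i|$ thus satisfy $\psi_i\le81d^3a_i$ and $\|e^{\theta_it}\psi_i\|_2\le36d^{3/2}\sqrt{a_i}$. By Hölder's inequality,
$$\int_0^\infty\sqrt{\psi_i}\le\|e^{\theta_it}\psi_i\|_2^{1/2}\Big(\int_0^\infty e^{-2\theta_it/3}\,dt\Big)^{3/4}\le\frac{14\,d^{3/2}}{\sqrt{a_i}}.\tag{10}$$

Let $\Lambda=\bigcup_i[a_i/R,a_iR]$, and consider $t$ with $|g(t)|\notin\Lambda$. Choose $i$ with $|g(t)|\le d\,\psi_i(t)$. Then $|g(t)|\le81d^4a_i\le Ra_i$, which forces $|g(t)|<a_i/R$. Taking the geometric mean of the two bounds,
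$$|g(t)|\le\sqrt{d\,a_i\,\psi_i(t)/R}.$$
Sum the right side over $i$, integrate, and use (10). This gives $\int_{\{|g|\notin\Lambda\}}|g|\le14d^3/\sqrt R$. $\square$

**Proof of Theorem 2.** Take $R=196d^6/\varepsilon$. By Lemma 5, both systems are $(d,R,\sqrt\varepsilon)$-concentrated. Since $2R^2\le(3d/\varepsilon)^{12}$, Lemma 4 gives
$$P_\tau(g,h)\le8\sqrt{24\,d\varepsilon\ln(3d/\varepsilon)}+4\sqrt\varepsilon\le44\sqrt{d\varepsilon\ln(3d/\varepsilon)}.\qquad\square$$

**Proof of Theorem 3.** Write $S(\varepsilon)$ and $P(\varepsilon)$ for the two mismatches, and put $c=\liminf_{\varepsilon\downarrow0}S(\varepsilon)/\varepsilon$. We have $S(\varepsilon)\le P(\varepsilon)\le\varepsilon\|k\|_1$, so the two limits exist and agree if $c=\|k\|_1$. Otherwise fix $c<c_1<c_2<\|k\|_1$. It suffices to show that $P(\varepsilon)\le c_2\varepsilon$ for all small $\varepsilon$.

We use the fact that distinct translates of $g$ are linearly independent. This holds because the Fourier transform of $g$ is nonzero on an interval, and a nontrivial exponential sum cannot vanish on an interval.

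*Step 1: if $k*u\ge c_1$ on an interval $I$, then $y=g*u$ is monotone on $I$.* Suppose not. Then on some $[t_1,t_2]\subseteq I$, either the maximum of $y$ is strictly above both end values, or the minimum is strictly below both. Write $\operatorname{ext}$ for max in the first case and min in the second, and put $\mu=\operatorname{ext}_{[t_1,t_2]}y$.

Along a sequence $\varepsilon\downarrow0$ we have $S(\varepsilon)<c_1\varepsilon$. So there are $r_\varepsilon\in\mathcal R_\tau$ with
$$\|y+\varepsilon\,k*u-y\circ r_\varepsilon\|_\infty<c_1\varepsilon .$$
Let $\mu_\varepsilon=\operatorname{ext}_{[r_\varepsilon(t_1),\,r_\varepsilon(t_2)]}y$. Since $\operatorname{ext}_{[t_1,t_2]}(y+\varepsilon\,k*u)\ge\mu+c_1\varepsilon$, we get $\mu_\varepsilon>\mu$. Also $\|y-y\circ r_\varepsilon\|_\infty\to0$, so $\mu_\varepsilon\to\mu$.

Pass to a subsequence on which $r_\varepsilon(t_i)\to x_i$ for $i=1,2$. By continuity, $\operatorname{ext}_{[x_1,x_2]}y=\mu$ and $y(x_i)=y(t_i)\ne\mu$. This extreme value is attained at neither endpoint, so small movements of the endpoints leave it unchanged. Thus $\mu_\varepsilon=\mu$ eventually, a contradiction.

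*Step 2: the direction of monotonicity is constant.* Choose $s_0\in(0,\tau]$ with $\|T_sk-k\|_1\le c_2-c_1$ for $|s|\le s_0$. The set
$$U=\{u:\ \|u\|_\infty<1,\ (k*u)(0)>c_2\}$$
is nonempty, open and convex in $L^\infty$. By Step 1, $g*u$ is monotone on $[-s_0,s_0]$ for every $u\in U$. Define linear functionals
$$\ell_s(u)=(g*u)(s)-(g*u)(0),\qquad\ell=\ell_{s_0}-\ell_{-s_0}.$$
Suppose $U$ meets $\ker\ell$. For $u\in U\cap\ker\ell$, the trace $g*u$ is constant on $[-s_0,s_0]$. So $\ell_{s_0}$ vanishes on a nonempty relatively open subset of $\ker\ell$, and hence on all of it. Then $T_{s_0}g-g$ is a multiple of $T_{s_0}g-T_{-s_0}g$, contradicting linear independence.

Thus $\ell$ has constant sign on $U$. Let $\Sigma=(0,s_0]$ if this sign is positive, and $\Sigma=[-s_0,0)$ otherwise. Then $\ell_s\ge0$ on $U$ for every $s\in\Sigma$.

*Step 3: duality.* Fix $s\in\Sigma$. By Step 2, the convex set
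$$\{(\ell_s(u),\,(k*u)(0)):\|u\|_\infty<1\}\subseteq\mathbb R^2$$
misses the open quadrant $(-\infty,0)\times(c_2,\infty)$. A separating line gives $\sigma_1,\sigma_2\ge0$, not both zero, with
$$\sigma_2\,(k*u)(0)-\sigma_1\,\ell_s(u)\le\sigma_2c_2\quad\text{whenever }\|u\|_\infty<1 .$$
Since $\ell_s\ne0$, we have $\sigma_2>0$. Taking the supremum over $u$ shows that the closed interval
$$J(s)=\{\sigma\ge0:\ \|k-\sigma(T_sg-g)\|_1\le c_2\}$$
contains $\sigma_1/\sigma_2$, and so is nonempty.

*Step 4: choosing the delay.* Every $\sigma\in J(s)$ satisfies
$$\|k\|_1-c_2\le\sigma\|T_sg-g\|_1\le2\|k\|_1.\tag{11}$$
The function $\|T_sg-g\|_1$ is continuous and positive on $\Sigma$, and tends to 0 as $s\to0$. Consider the sets
$$\{s\in\Sigma:J(s)\cap[0,1/\varepsilon]\ne\emptyset\},\qquad\{s\in\Sigma:J(s)\cap[1/\varepsilon,\infty)\ne\emptyset\}.$$
They cover $\Sigma$. They are closed in $\Sigma$, because $J$ has a closed graph and is locally bounded by (11). Again by (11), the first contains the endpoint $\pm s_0$ of $\Sigma$ once $\varepsilon$ is small, and the second contains all $s\in\Sigma$ close enough to 0.

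Since $\Sigma$ is connected, the two sets share a point $s$. As $J(s)$ is an interval, it contains $1/\varepsilon$. This says that $\|g+\varepsilon k-T_sg\|_1\le c_2\varepsilon$, and so $P(\varepsilon)\le c_2\varepsilon$.

*Step 5: the formula.* If $g$ is absolutely continuous with $g'\in L^1$, then $g'\ne0$ and $T_sg=g+sg'+o(s)$ in $L^1$. Taking $s=\sigma\varepsilon$ shows that the limit is at most $\|k-\sigma g'\|_1$ for each $\sigma$.

Conversely, let $s_\varepsilon\in[-\tau,\tau]$ minimize $\|g+\varepsilon k-T_sg\|_1$. Comparison with $s=0$ gives $\|T_{s_\varepsilon}g-g\|_1\le2\varepsilon\|k\|_1$. Hence $s_\varepsilon\to0$, and then $s_\varepsilon=O(\varepsilon)$. It follows that
$$P(\varepsilon)/\varepsilon=\|k-(s_\varepsilon/\varepsilon)\,g'\|_1+o(1)\ge\min_\sigma\|k-\sigma g'\|_1+o(1).\qquad\square$$
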